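# Which Compact Sets Have Constraints of Class $C^r$ That Satisfy the Mangasarian–Fromovitz Qualification?

Claude

*Autonomous unpublished manuscript*

## Purpose and Scope

A constraint qualification is a property of the constraints, and one feasible set can be described by many systems of constraints. When the Mangasarian–Fromovitz qualification fails, the fault may therefore lie either with the description or with the set. Which of the two is at fault depends on how many derivatives are wanted. Second-order optimality conditions call for at least two. Yet a plane convex body may have a qualified description by two inequalities of class $C^1$ and none by finitely many inequalities of class $C^2$.

For every $r\le\infty$, this work characterizes the compact sets of dimension $d\ge2$ that have a qualified description by finitely many equalities and inequalities of class $C^r$. Such a set must be a Lipschitz domain in a manifold with trivial normal bundle. The Taylor polynomials at its smooth boundary points must be bounded and must support it approximately. The decisive further condition is that, for some number $W$, any $W+1$ nearby smooth boundary points include two whose Taylor polynomials fit together in Whitney's sense.

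The least such $W$ also measures the size of the description. At least $W$ inequalities are needed, and $d(W-1)+1$ are enough, whatever the value of $r$. For $d=2$ the least number is exactly $W$. When $W$ is a power of two, there are convex bodies that need at least $\lfloor d/2\rfloor(W-1)+1$. We do not determine the exact worst case for $d\ge3$. The same argument characterizes the functions that are locally maxima of finitely many $C^r$ functions.

## 1. Introduction

Fix $r\in\{1,2,\dots,\infty\}$, and consider a set

$$S=\{x\in E^n\mid g_i(x)\le0,\ i=1,\dots,m;\quad h_j(x)=0,\ j=1,\dots,k\},\tag{1.1}$$

where $m\ge1$, $k\ge0$, and all the functions are of class $C^r$ on the Euclidean space $E^n$. Mangasarian and Fromovitz [1] derived the Kuhn–Tucker conditions under the following hypothesis.

**The Constraint Qualification at $x\in S$.** *The vectors $\nabla h_j(x)$ are linearly independent, and some $y\in E^n$ satisfies*

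$$y'\nabla h_j(x)=0\ \text{ for all } j,\qquad y'\nabla g_i(x)<0\ \text{ whenever } g_i(x)=0.\tag{1.2}$$

We call (1.1) a *regular $C^r$ description* if the qualification holds at every point of $S$. Our question is which compact sets have one.

Several consequences of regularity are known. The set is a topological manifold with boundary [2], and nearby points can be joined in it by nearly straight smooth paths [3]. Converse results are known when an infinite, compactly indexed family of inequalities is allowed. Spingarn [4] characterized the maxima of such families of $C^1$ functions, Rockafellar [5] treated $C^2$, and Daniilidis and Malick [6] treated the Hölder classes in between. For the corresponding sets see [7]. Rockafellar also showed that all $r\ge2$ give the same class of maxima. We shall find that finite families behave quite differently.

The theorems of Bröcker and Scheiderer and their refinements [8] bound the number of polynomial inequalities, but impose no qualification. The finiteness principles of extension theory [10, 11] decide from boundedly many points whether data fit one smooth function. Our criterion is in their spirit. The new difficulty is that the data must be shared among several functions, and the sharing is not given. We know of no earlier characterization of finite regular systems of class $C^r$ for $r\ge2$.

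A prime denotes transposition. A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The letter $s$ stands for $r$ when $r$ is finite. When $r=\infty$, a statement containing $s$ is meant for every positive integer $s$. For a polynomial $Q$, let $\|Q\|_{u,\delta}$ be the maximum of $|Q|$ on the ball with center $u$ and radius $\delta$. By equivalence of norms, for polynomials of degree at most $s$,

$$\|Q\|_{u,\delta}\asymp\max_{|\alpha|\le s}\delta^{|\alpha|}|\partial^\alpha Q(u)|,\tag{1.3}$$

with constants independent of $u$ and $\delta$.

The constraints will be produced by the following theorem [9].

**Whitney's Extension Theorem.** *Let $f_\alpha$, $|\alpha|\le r$, be bounded functions on a bounded set $A\subset E^N$, and put $T^s_u(z)=\sum_{|\alpha|\le s}f_\alpha(u)(z-u)^\alpha/\alpha!$. Suppose that*

$$\partial^\alpha(T^s_u-T^s_v)(u)=o(|u-v|^{s-|\alpha|}),\qquad|\alpha|\le s,\tag{1.4}$$

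*uniformly for $u,v\in A$ as $|u-v|\to0$. Then some $F\in C^r(E^N)$ has $\partial^\alpha F=f_\alpha$ on $A$ for all $|\alpha|\le r$.*

The usual assumption that $A$ is closed can be omitted here, because the $f_\alpha$ are uniformly continuous and (1.4) passes to the closure.

Section 2 contains the characterization. Section 3 shows how the number of inequalities can depend on $r$ and on the dimension.

## 2. The Sets That Have Regular Descriptions

We begin with the lemma that shares the boundary among the constraints. A metric space has *Nagata dimension at most $D$, with constant $\kappa$,* if for each $\rho>0$ it has a cover by sets of diameter at most $\kappa\rho$ such that no set of diameter at most $\rho$ meets more than $D+1$ of them. A finite union of bi-Lipschitz images of subsets of $E^D$ has this property for some $\kappa$ [12, Section 2].

**Lemma 1.** *Let $X$ be a bounded metric space of Nagata dimension at most $D$, with constant $\kappa$. Let $\Gamma$ be a graph on $X$ in which any $W+1$ distinct vertices include two adjacent ones. Then $X$ can be divided into $(D+1)(W-1)+1$ classes, some possibly empty, with the following property. Any two points $p,q$ of one class are joined by a path in $\Gamma$ that has at most $2W-1$ edges and whose vertex set has diameter at most $C\operatorname{dist}(p,q)$. Here $C$ depends only on $D,\kappa,W$.*

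The path may pass through other classes. The proof is topological and is given in the Appendix.

Let $f$ be Lipschitz near $\bar z\in E^N$. Call $u$ a *smooth point* if $f$ is $C^r$ near $u$, and let $T_u^s$ be the Taylor polynomial of degree $s$ there. For an integer $W\ge1$, we say that $f$ *passes the $W$-test of order $r$ at $\bar z$* if there are an open neighborhood $Z$ of $\bar z$ and moduli $\omega_s$ with three properties.

(a) The smooth points are dense in $Z$, and each derivative of order at most $r$ is bounded on them.

(b) For all smooth $u\in Z$ and all $z\in Z$,

$$f(z)\ge T^s_u(z)-\omega_s(|z-u|)\,|z-u|^s.\tag{2.1}$$

(c) Any $W+1$ distinct smooth points of $Z$ include two, $u$ and $v$, such that

$$|T^s_u-T^s_v|\le\omega_s(|u-v|)\,|u-v|^s\quad\text{on the ball with diameter }[u,v].\tag{2.2}$$

For $r=\infty$ the same pair must serve for all $s$.

By continuity, it suffices to check these inequalities on a dense set of smooth points. In particular, the test of order $\infty$ implies that of every finite order. Adding a $C^r$ function to $f$ does not change the outcome.

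Now let $d=n-k\ge2$. Let $S$ be a compact subset of a $d$-dimensional embedded $C^r$ submanifold $\Sigma\subset E^n$, and let $\partial S$ be its boundary in $\Sigma$. A *graph chart* is a $C^r$ chart $(z,t)\in Z_0\times I$ of $\Sigma$, with $Z_0\subset E^{d-1}$ open and $I$ an open interval, in which $S$ is given by

$$t\ge f(z),\qquad f:Z_0\to I\ \text{ Lipschitz}.$$

We call $S$ a *framed domain* in $\Sigma$ if every point of $\partial S$ lies in a graph chart and $\Sigma$ has a continuous normal frame. For $k=0$ the frame condition is vacuous.

The smooth points of $f$ correspond to the points near which $\partial S$ is a $C^r$ hypersurface of $\Sigma$. They are therefore the same in all graph charts. Moreover, $\partial/\partial t$ lies in an open cone of directions that enter $S$. Hence, for a $C^1$ function $\gamma$ on $\Sigma$ and a point $x\in\partial S$ in the chart,

$$\gamma\le0\text{ on }S\text{ near }x,\quad\gamma(x)=0,\quad d\gamma(x)\ne0\quad\Longrightarrow\quad\frac{\partial\gamma}{\partial t}(x)<0.\tag{2.3}$$

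Let $u_j,v_j$ be smooth points, and let $\delta_j\to0$ be positive numbers with $|u_j-v_j|=O(\delta_j)$. We say that the two sequences *agree at scale $\delta_j$* if

$$\|T^s_{u_j}-T^s_{v_j}\|_{u_j,\delta_j}=o(\delta_j^s).\tag{2.4}$$

By (1.3), this is unaffected if the center is moved by $O(\delta_j)$ or the radius is multiplied by a constant. It persists at any larger scale tending to zero, and at a given scale it is symmetric and transitive. Pairs that satisfy (2.2), with distances tending to zero, agree at scale $|u_j-v_j|$. We use the same language for the corresponding boundary points.

**Lemma 2.** *Suppose that two graph charts satisfy* (a) *near $\bar x\in\partial S$. If smooth boundary points $p_j,q_j\to\bar x$ agree at scale $\delta_j$ in the first chart, they do so in the second.*

PROOF. Fix $s$, and mark the objects of the second chart with a tilde. For a smooth boundary point $p$ near $\bar x$, regard $\gamma_p=T^s_{z(p)}(z)-t$ as a function on $\Sigma$. Let $\Xi_p(\zeta)$ be the point whose coordinates in the second chart are $(\zeta,\tilde T^s_{\tilde z(p)}(\zeta))$.

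Both Taylor graphs have contact of order $s$ with $\partial S$ at $p$. Thus the derivatives of $\gamma_p\circ\Xi_p$ of order at most $s$ vanish at $\tilde z(p)$. These functions are compositions of polynomials with bounded coefficients and one fixed $C^s$ map, so their derivatives up to order $s$ are equicontinuous. Taylor's theorem gives

$$\gamma_p(\Xi_p(\zeta))=o(|\zeta-\tilde z(p)|^s)\quad\text{uniformly in }p.\tag{2.5}$$

Drop the index $j$, and let $|\zeta-\tilde z(p)|\le\delta$. The points $\Xi_p(\zeta)$ and $\Xi_q(\zeta)$ are within $O(\delta)$ of $p$, where $\gamma_p-\gamma_q=o(\delta^s)$ by hypothesis. Applying (2.5) to $p$ and to $q$, we get

$$\gamma_p(\Xi_p(\zeta))-\gamma_p(\Xi_q(\zeta))=o(\delta^s).\tag{2.6}$$

At $p$, the form $d\gamma_p$ is a multiple of $d\tilde f-d\tilde t$. Its norm is bounded below and $\nabla\tilde f$ is bounded, so $|\partial\gamma_p/\partial\tilde t|$ is bounded below at $p$. By equicontinuity this remains true within distance $O(\delta)$ of $p$. The two points in (2.6) differ only in the coordinate $\tilde t$, and the mean value theorem gives (2.4) in the second chart. Q.E.D.

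**Lemma 3.** *Let $f$ satisfy* (a) *and* (b) *on $Z$. Let $A$ be a nonempty set of smooth points in a closed ball $Z_1\subset Z$. Suppose that any sequences $u_j\ne v_j$ in $A$ with a common limit agree at scale $|u_j-v_j|$. Then some $F\in C^r(E^N)$ satisfies $F\le f$ on $Z_1$ and $F=f$ on $\bar A$.*

PROOF. Compactness and (1.3) give (1.4). So some $F_0\in C^r(E^N)$ has the same Taylor polynomials as $f$ on $A$. By (2.1) and Taylor's theorem for $F_0$,

$$\varepsilon_l:=\sup\{(F_0-f)_+(z)\mid z\in Z_1,\ \operatorname{dist}(z,A)\le2^{-l}\}=o(2^{-ls}).$$

By mollification, choose $C^\infty$ functions $\theta_l\ge0$ with $|\partial^\alpha\theta_l|\le C_\alpha2^{l|\alpha|}$, equal to 1 where $\operatorname{dist}(z,A)\in[2^{-l-1},2^{-l}]$ and to 0 where $\operatorname{dist}(z,A)\notin[2^{-l-2},2^{-l+1}]$. Put $\varphi=\sum_{l\ge l_0}\varepsilon_l\theta_l$, where $2^{-l_0}\ge\operatorname{diam}Z_1$.

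Off $\bar A$ we have $\partial^\alpha\varphi=o(\operatorname{dist}(z,A)^{s-|\alpha|})$ for $|\alpha|\le s$. Hence $\varphi$ is $C^r$ on $E^N$. It vanishes on $\bar A$ and is at least $F_0-f$ on $Z_1$. Take $F=F_0-\varphi$. Q.E.D.

These lemmas lead to the principal result.

**The Description Theorem.** *Let $S\subset E^n$ be nonempty and compact, let $1\le r\le\infty$, and let $d=n-k\ge2$.*

(i) *If $S$ has a regular $C^r$ description with $k$ equalities and $m$ inequalities, then $S$ is a framed domain in some $d$-dimensional $C^r$ manifold. In every graph chart of every such manifold, $f$ passes the $m$-test of order $r$ at every point.*

(ii) *Conversely, let $S$ be a framed domain in a $d$-dimensional $C^r$ manifold. Suppose that each boundary point has a graph chart in which $f$ passes the $W$-test of order $r$ at that point. Then $S$ has a regular $C^r$ description with $k$ equalities and*

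$$d(W-1)+1$$

*inequalities. If $d=2$, then $W$ inequalities suffice.*

A test passed at one point is passed at nearby points. By compactness, it therefore makes no difference to the existence of a description if $W$ is allowed to vary with the point.

PROOF OF (i). The points where $h=0$ and the $\nabla h_j$ are independent form a manifold $\Sigma\supset S$, framed by these gradients. At $\bar x\in\partial S$ choose a chart in which $\partial/\partial t$ is the vector $y$ of (1.2). By the implicit function theorem, each active inequality reads $t\ge f_i(z)$ near $\bar x$, with $f_i\in C^r$. A smaller box is then a graph chart with $f=\max f_i$.

Now take any graph chart at a boundary point $\bar x$, in any admissible $\Sigma$. Since $h$ vanishes along an open cone of tangent directions, the tangent space of $\Sigma$ at $\bar x$ is the kernel of $dh(\bar x)$. By (1.2) and (2.3), each active inequality again reads $t\ge f_i(z)$, and $f_i\le f$. Every boundary point has an active inequality. Otherwise $S$ would be a $d$-manifold near that point, and so would be open in $\Sigma$ there. Thus $f=\max f_i$ locally.

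Since finitely many closed sets $\{f=f_i\}$ cover a neighborhood, their interiors have dense union. Hence the smooth points are dense. Each smooth point $u$ is in the closure of one of these interiors, so $f$ and some $f_{i(u)}$ have the same derivatives at $u$ up to order $r$. On a small ball, Taylor's theorem for the $f_i$ gives (a) and (b). It also gives (c), because two of any $m+1$ points have the same index $i(u)$.

PROOF OF (ii). *The classes.* Cover $\partial S$ by finitely many relatively open sets $O_\beta$, each with compact closure in a part of a graph chart where (a)–(c) hold. Let $\eta$ be a Lebesgue number of this cover, and let $X$ be the set of smooth boundary points. Define a graph $\Gamma$ on $X$ by joining $p\ne q$ if $|p-q|\ge\eta$, or if they lie in some $O_\beta$ and satisfy (2.2) in its chart.

Any $W+1$ vertices include two adjacent ones, and $X$ has Nagata dimension at most $d-1$. Lemma 1 gives classes $X_1,\dots,X_m$ with $m=d(W-1)+1$. We claim the following.

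(∗) Sequences $p_j\ne q_j$ in one class with a common limit $\bar x$ agree at scale $\delta_j=|p_j-q_j|$, in every graph chart that satisfies (a) near $\bar x$.

It is enough to prove this along some subsequence of each subsequence. We may therefore assume that the paths given by Lemma 1 have a fixed number of edges, all shorter than $\eta$, and that the $l$th edge always comes from the same chart. Its endpoints agree in that chart at the scale of their own distance, and hence at scale $C\delta_j$. Lemma 2 carries this agreement to the chart in (∗). Transitivity proves the claim.

For $d=2$ we choose the classes differently. The boundary consists of finitely many simple closed curves. Remove one smooth point from each, and orient the remaining arcs. For smooth points on one arc, write $p\prec q$ if $p$ precedes $q$ and a path in $\Gamma$ joins them with all its vertices in the subarc $[p,q]$. This relation is transitive, and its antichains have at most $W$ elements. By Dilworth's theorem [13], a partially ordered set with this property is a union of $W$ chains, which we take to be disjoint.

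Let $X_i$ be the union of the $i$th chains of all the arcs, put the removed points into $X_1$, and set $m=W$. A shortest path within a subarc has at most $2W-1$ edges, since its alternate vertices are pairwise nonadjacent. If $\bar x$ is not smooth, the subarcs $[p_j,q_j]$ have diameter $O(\delta_j)$, and (∗) follows as before. If $\bar x$ is smooth, (∗) is Taylor's theorem.

*The constraints.* Let $\bar x\in\partial S$, and take a graph chart in which the test is passed. By (∗), Lemma 3 applies to the part of $X_i$ over a small closed ball centered at $z(\bar x)$. Put $\gamma_i=F(z)-t$, or $\gamma_i=-1$ if that part is empty. Extend $\gamma_i$ to a $C^r$ function on a small ball of $E^n$ about $\bar x$. In this ball, $\gamma_i\le0$ on $S$ and $\gamma_i=0$ on $\bar X_i$. Each zero of $\gamma_i$ in $S$ is a boundary point at which $d(\gamma_i|\Sigma)\ne0$. About a point of $S\setminus\partial S$, take a ball that misses $\partial S$ and put $\gamma_i=-1$.

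Let $\nu(x)$ be the $n$-by-$k$ matrix of the normal frame. After shrinking each ball, we may assume that $\Sigma$ is the zero set in it of a $C^r$ map into $E^k$. Multiplying that map by a constant matrix and shrinking again, we may assume that its Jacobian times $\nu$ is within $1/2$ of the identity along $\Sigma$, in operator norm.

Finitely many of the balls cover $S$. Denote their functions by $\gamma_i^\beta$ and $h^\beta$. Take $C^\infty$ functions $\chi_\beta\ge0$, compactly supported in the balls, with sum 1 near $S$, and set

$$g_i=\sum_\beta\chi_\beta\gamma_i^\beta,\qquad h=\sum_\beta\chi_\beta h^\beta.\tag{2.7}$$

*The verification.* The map $h$ vanishes on $\Sigma$, and its Jacobian times $\nu$ is invertible on $S$. Thus the $\nabla h_j$ are independent on $S$, and $\{h=0\}$ coincides with $\Sigma$ near $S$. Also $g_i\le0$ on $S$ and $g_i=0$ on $\bar X_i$. Since $X$ is dense in $\partial S$, some $g_i$ vanishes at each boundary point.

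Suppose that $x\in S$ and $g_i(x)=0$. Then $\gamma_i^\beta(x)=0$ whenever $\chi_\beta(x)>0$, while $d\chi_\beta(x)=0$ whenever $\chi_\beta(x)=0$. Hence $x\in\partial S$ and

$$dg_i(x)=\sum_\beta\chi_\beta(x)\,d\gamma_i^\beta(x).$$

Fix one graph chart at $x$. By (2.3), $\partial g_i/\partial t<0$ at $x$ for every active $i$. So $y=\partial/\partial t$ satisfies (1.2).

At a nearby boundary point $(z,f(z))$, one of these same $g_i$ vanishes. It is positive at the points $(z,t)$ with $t<f(z)$ in a fixed small box about $x$. It follows that $S=\{x\in\Omega\mid g\le0,\ h=0\}$ for some open set $\Omega\supset S$.

Finally, choose a $C^\infty$ function $\chi$ with values in $[0,1]$, supported in $\Omega$ and equal to 1 near $S$. Replace $g_1$ by $g_1+(1-\chi)(1+g_1^2)$. The new function equals $g_1$ near $S$, is nowhere smaller, and is positive outside $\Omega$. Q.E.D.

The argument in a single chart answers the corresponding question for functions.

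**Corollary.** *A Lipschitz function is the maximum of finitely many $C^r$ functions near $\bar z\in E^N$ if and only if it passes the $W$-test of order $r$ at $\bar z$ for some $W$. In that case $(N+1)(W-1)+1$ functions suffice.*

PROOF. Necessity was shown in (i). For sufficiency, apply Lemma 1 to the smooth points of a small closed ball, joining the pairs that satisfy (2.2). As in (∗), each nonempty class satisfies the hypothesis of Lemma 3. The maximum of the resulting minorants equals $f$ on a dense subset of the ball, and hence on the whole ball. Q.E.D.

## 3. The Number of Inequalities

Condition (b) already excludes some simple sets. The function $(z_+)^2$ violates it at 0 for $r=2$. In the same way, a rectangle capped by two half-discs has no regular $C^2$ description. The examples of this section satisfy (a) and (b), and isolate the role of (c).

Let $f\ge0$ on $E^N$ be $C^\infty$ outside the unit ball, with $f+K|z|^2$ convex for some $K>0$. Cut the epigraph of $f+K|z|^2$ at a great height and round off the rim. The result is a convex body $S(f)\subset E^{N+1}$. Its boundary contains the graph over the closed unit ball and is $C^\infty$ elsewhere. Since $S(f)$ has interior points, its regular descriptions have no equalities.

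**The Dependence on Smoothness.** *Let $2=M_1\le M_2\le\cdots$, where each $M_r$ is an integer or $\infty$. There is a plane convex body for which, for every finite $r$, the least number of inequalities in a regular $C^r$ description is $M_r$. The value $\infty$ means that no such description exists.*

PROOF. Choose integers $\rho_j\ge2$, $j\ge1$, that take every value infinitely often. Put

$$\ell_j=2^{-4j^2},\qquad\varepsilon_j=\ell_j^{\rho_j-3/2},\qquad n_j=\min(j,M_{\rho_j}-1),$$

$$f(z)=\sum_{j\ge1}\varepsilon_j\sum_{l=0}^{n_j-1}(z-2^{-j}-l\ell_j)_+.\tag{3.1}$$

This function is convex and Lipschitz. Its $j$th cluster consists of $n_j$ corners, and it is affine between corners. So (a) and (b) hold. We show that $M_r$ is the least $W$ for which (c) holds everywhere. The Description Theorem then gives the result for $S(f)$.

For $r=1$, any corner violates (c) with $W=1$. Let $r\ge2$ and $W<M_r$. For large $j$ with $\rho_j=r$, consider the points $2^{-j}+(l-\frac12)\ell_j$, $0\le l\le W$. The slopes at any two of them, $u$ and $v$, differ by at least $\varepsilon_j$. Hence

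$$|u-v|^{-r}\max_{[u,v]}|T_u^r-T_v^r|\ge\tfrac12\varepsilon_j(W\ell_j)^{1-r}\to\infty,$$

and (c) fails at 0.

Now let $W=M_r<\infty$, and take $W+1$ smooth points. If two lie on one affine piece, they satisfy (2.2). Otherwise at least $W\ge2$ corners lie between the outermost points $u<v$. Let $J$ be the sum of the jumps in slope at these corners, so that $|T^r_u-T^r_v|\le J|u-v|$ on $[u,v]$. Let $j$ be the least index of a cluster involved.

If a second cluster is involved, then $|u-v|\ge2^{-j-2}$ and

$$J\le\sum_{i\ge j}i\,2^{-2i^2}\le C_r|u-v|^r.$$

If not, then $n_j\ge M_r$, which forces $\rho_j\ge r+1$. Also $|u-v|\ge\ell_j$, so

$$J\le j\,\ell_j^{r-1/2}\le|u-v|^{r-3/4}.$$

In both cases (2.2) holds with $\omega_r(t)=C_rt+t^{1/4}$. Q.E.D.

In (3.1) the corners accumulate only at 0, and all derivatives tend to zero there, whatever the $M_r$ may be. Counting the limiting normals or the limiting Taylor polynomials therefore cannot replace (c) when $r\ge2$.

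The factor $d$ in the Description Theorem has the right order of magnitude.

**The Dependence on Dimension.** *Let $d\ge2$, and let $W$ be a power of two. There is a convex body in $E^d$ that passes the $W$-test of every order at every boundary point, while each of its regular $C^1$ descriptions has at least $\lfloor d/2\rfloor(W-1)+1$ inequalities.*

PROOF. The lower bound will come from the Borsuk–Ulam theorem, as in the coloring arguments that go back to Lovász [14]. Put $N=d-1$ and $q=\lfloor d/2\rfloor-1$.

Say that $f\ge0$ has *type $W$* if it vanishes for $|z|>1/2$, if $f+K|z|^2$ is convex for some $K$, and if it passes the $W$-test of order $\infty$ everywhere with moduli $\omega_s(t)=C_st$. After the $C_s$ are enlarged, (a)–(c) then hold with $Z=E^N$. Indeed, compactness deals with sets of small diameter, and (a) deals with pairs whose distance is bounded below.

Let $\mu(f)$ be the least number of classes into which the $C^\infty$ points in the open unit ball can be divided so that $\nabla f$ is uniformly continuous on each class. The zero function has type 1 and $\mu=1$. From $f$ of type $W$ we shall construct $\hat f$ of type $2W$ with

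$$\mu(\hat f)\ge2\mu(f)+q.\tag{3.2}$$

*The construction.* Since $2q+1\le N$, real projective $q$-space embeds smoothly as a submanifold $M$ of the ball $|z|<1/2$. Let $\iota:\mathbb S^q\to M$ be the double covering. The normal bundle of $M$, tensored with the tautological line bundle, has rank greater than $q$ and so has a nowhere vanishing section. Equivalently, there are unit normals $\xi(w)$ to $M$ at $\iota(w)$, smooth in $w$, with $\xi(-w)=-\xi(w)$.

Take a thin tube about $M$ and a smooth cutoff $\chi\ge0$, supported in the tube and equal to 1 near $M$. Put

$$b(z)=\chi(z)\,|\xi(w)'(z-\iota(w))|,$$

where $\iota(w)$ is the point of $M$ nearest to $z$. Locally $b=|\sigma|$ with $\sigma$ smooth. Near $\iota(w)$ we can choose $\sigma$ so that $\nabla\sigma(\iota(w))=\xi(w)$.

Let the sequence $w_j$ accumulate at every point of $\mathbb S^q$. Let small numbers $t_j$ decrease strictly to 0, and put $c_j=\iota(w_j)+t_j\xi(w_j)$. Choose disjoint closed balls $B_j\subset\{b>0\}$ with centers $c_j$ and radii $\rho_j\le t_j/2$. Define

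$$G(z)=\sum_j\rho_j^{\,j+2}f\big((z-c_j)/\rho_j\big),\qquad\hat f=b+G.$$

*The type.* The terms of $G$ have disjoint supports, and each becomes convex on adding $K|z|^2$. The same is then true of the partial sums and of $G$. The function $b$ also becomes convex on adding a multiple of $|z|^2$.

Near a point outside $M$, the function $\hat f$ is either a maximum of two smooth functions or a smooth function plus one term of $G$. It passes the $2W$-test there.

For each $s$ the numbers $\rho_j^{\,j+2-(s+1)}$ are bounded. So the terms of $G$ satisfy (a)–(c) with common constants. Since they are nonnegative, $G$ satisfies (a) and (b) at its smooth points outside $M$. To check (c), take $W+1$ such points. If all lie in one $B_j$, use (c) for the $j$th term. Otherwise two of them, $u$ and $v$, lie in no common $B_j$. The polynomial $T^s_uG$ is zero unless $|u-c_j|\le\rho_j/2$ for some $j$. In that case $|u-v|\ge\rho_j/2$, and on the ball with diameter $[u,v]$,

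$$|T^s_uG|=O\big(\rho_j^{\,j+2}(|u-v|/\rho_j)^s\big)=O(|u-v|^{s+1}).$$

The same holds for $v$, which proves (c) for $G$.

Near a point of $M$ we have $\hat f=\max(\sigma+G,-\sigma+G)$, and the smooth points with $\sigma\ne0$ are dense. Among any $2W+1$ of them, $W+1$ give $\sigma$ the same sign. Hence $\hat f$ has type $2W$.

*The count.* Suppose that $m$ classes serve for $\hat f$, and write $\mu=\mu(f)$. Since $b$ is smooth on $B_j$, each $B_j$ meets at least $\mu$ classes. Let $H_i$ be the set of limit points of the subsequence of those $w_j$ for which $B_j$ meets class $i$. The $H_i$ are closed, and each point of $\mathbb S^q$ lies in at least $\mu$ of them.

On the smooth points of $B_j$, the difference $\nabla\hat f-\xi(w_j)$ tends uniformly to zero. By uniform continuity on the classes, no $H_i$ contains both $w$ and $-w$. Put

$$\phi_i(w)=\operatorname{dist}(-w,H_i)-\operatorname{dist}(w,H_i),$$

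with $\phi_i=0$ if $H_i$ is empty. These functions are odd and continuous, and at each $w$ at least $2\mu$ of them are nonzero. Deleting $2\mu-1$ of them leaves an odd map $\mathbb S^q\to E^{m-2\mu+1}$ without zeros. The Borsuk–Ulam theorem gives $m-2\mu+1\ge q+1$, which is (3.2).

Iteration yields $f$ of type $W$ with $\mu(f)\ge(q+1)(W-1)+1$. Given a regular $C^1$ description of $S(f)$, assign each smooth point of the unit ball to a constraint $g_i$ that is active at the corresponding point of the graph. There

$$\nabla f+2Kz=-\nabla_zg_i\big/(\partial g_i/\partial t).$$

By (2.3), the right side is continuous on the compact part of the graph over the closed unit ball where $g_i=0$. So the description has at least $\mu(f)$ inequalities. Q.E.D.

## Appendix

**Proof of Lemma 1.** We assign colors to connected pieces of the graph and refine the assignment from each scale to the next. The use of nerves follows Michael's selection method [15] and the Lipschitz extension arguments of Lang and Schlichenmaier [12].

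A finite partially ordered set is given the topology of its complex of chains, and "$(-1)$-connected" means nonempty. We use three standard facts [17, Section 10].

- An order-preserving self-map that is everywhere above, or everywhere below, the identity is homotopic to it.
- The union of two $e$-connected complexes with $(e-1)$-connected intersection is $e$-connected.
- (Quillen's fiber lemma.) Let $P\subset Q$ carry the induced order. If $P$ and all the sets $\{p\in P\mid p\le c\}$, $c\in Q$, are $e$-connected, then so is $Q$.

*Distributing colors.* For integers $a_l\ge0$, let $R(m;a_1,\dots,a_b)$ consist of the tuples $(I_1,\dots,I_b)$ of disjoint subsets of $\{1,\dots,m\}$ with $|I_l|\ge a_l$, ordered by inclusion. We claim that

$$R(m;a_1,\dots,a_b)\text{ is }(e-1)\text{-connected if }e=m-\textstyle\sum a_l\ge0.\tag{1}$$

The case in which all $a_l=1$ is due to Babson and Kozlov [16].

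We use induction on $m$. If $e=0$, the set is nonempty. If all $a_l=0$, it has a least element. Otherwise, let $R_0$ consist of the tuples that omit $m$. It is $(e-2)$-connected by induction. Let $R_l$ consist of $R_0$ and the tuples with $m\in I_l$. Every chain lies in some $R_l$, and any two of these sets meet in $R_0$.

If $a_l=0$, deleting $m$ deforms $R_l$ onto $R_0$, and $R_l$ can be discarded. If $a_l\ge1$, adding $m$ to $I_l$ deforms $R_l$ onto a copy of $R(m-1;a_1,\dots,a_l-1,\dots,a_b)$, which is $(e-1)$-connected. The fact about unions now gives (1).

*States.* For $A\subset X$, let $\alpha(A)\le W$ be the largest number of pairwise nonadjacent vertices in $A$. Components of a subset of $X$ will mean components of the induced graph. Put

$$a(t)=(D+1)t-D,\qquad m=a(W).$$

A *state* is a tuple $c=(c_1,\dots,c_m)$ of subsets of $X$, with union $U(c)$, such that each nonempty $c_i$ is a component of $U(c)$ and each component $A$ occurs at least $a(\alpha(A))$ times. The tuple of empty sets is allowed. States are ordered by inclusion in each coordinate. At most $(W+1)^m$ states have a given union.

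For $V\subset U(c)$, let $P(c,V)$ be the set of states below or equal to $c$ that have union $V$. Then

$$P(c,V)\text{ is }(D-1)\text{-connected}.\tag{2}$$

Indeed, it is a product of sets of the form (1), one for each component $A$ of $U(c)$. The factor for $A$ distributes the colors of $A$ among the components $A_1,\dots,A_b$ of $V$ that lie in $A$. If $b\le1$, this factor has a greatest element. If $b\ge2$, then $\sum\alpha(A_l)\le\alpha(A)$, so

$$a(\alpha(A))-\sum_la(\alpha(A_l))\ge(b-1)D\ge D,$$

and (1) applies.

*Refining the scale.* We may assume that $X$ has at least two points. We shall find $\lambda\in(0,\frac12)$, depending only on $D,\kappa,W$, and maps $\gamma_j$ from $X$ to the states. With $\delta_j=2\lambda^j\operatorname{diam}X$, they will have the following properties.

$$\text{If }\operatorname{dist}(x,y)\le\delta_j,\text{ then }y\in U(\gamma_j(x))\text{ and }\gamma_j(x),\gamma_j(y)\text{ are comparable.}\tag{3}$$

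$$\operatorname{diam}U(\gamma_j(x))\le\delta_j/\lambda.\tag{4}$$

$$\text{For each }x\text{ there is }y\text{ with }\operatorname{dist}(x,y)\le\delta_j/8\text{ and }\gamma_{j+1}(x)\le\gamma_j(y).\tag{5}$$

Let $\gamma_0$ be a constant state with union $X$. One exists because $\sum a(\alpha(A))\le a(W)$, the sum being over the components of $X$.

Given $\gamma_j$, put $\rho=\delta_j/(16(\kappa+1))$, and take a cover by nonempty sets $B_\beta$ as in the definition of Nagata dimension. Choose $y_\beta\in B_\beta$, and set

$$\psi_\beta(x)=\big(1-3\operatorname{dist}(x,B_\beta)/\rho\big)_+,\qquad V_\beta=\{\psi_\beta>0\},\qquad\varphi_\beta=\psi_\beta\Big/\sum_\epsilon\psi_\epsilon.$$

Let $\mathcal N$ be the simplicial complex of the nonempty sets $\tau$ of at most $D+1$ indices for which $\bigcup_{\beta\in\tau}V_\beta$ has diameter at most $\delta_j/8$. Write $\tau(x)=\{\beta\mid x\in V_\beta\}$.

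Suppose that $\operatorname{dist}(x,y)\le\rho/3$. One set of diameter at most $\rho$ then meets all the $B_\beta$ with $\beta\in\tau(x)\cup\tau(y)$. The union of the corresponding $V_\beta$ has diameter at most $2(\kappa+1)\rho$. So $\varphi(x)$ and $\varphi(y)$ lie in a common simplex of $\mathcal N$. Since $\sum\psi_\beta\ge1$,

$$\|\varphi(x)-\varphi(y)\|_1\le6(D+1)\operatorname{dist}(x,y)/\rho.\tag{6}$$

For $\tau\in\mathcal N$, the states $\gamma_j(y_\beta)$, $\beta\in\tau$, form a chain by (3). Let $p(\tau)$ be the greatest. The set $V_\tau=\bigcap_{\beta\in\tau}V_\beta$, possibly empty, lies in $U(p(\tau))$ by (3). Define

$$K_\tau=\bigcup_{\emptyset\ne\sigma\subset\tau}P(p(\sigma),V_\sigma).$$

These sets increase with $\tau$ and have at most $L=2^{D+1}(W+1)^m$ elements. Each $c\in K_\tau$ satisfies $c\le p(\tau)$ and $U(c)\supset V_\tau$. Thus the elements of $P(p(\tau),V_\tau)$ below or equal to $c$ form exactly $P(c,V_\tau)$. By (2) and the fiber lemma, $K_\tau$ is $(D-1)$-connected.

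Since $\dim\mathcal N\le D$, we can construct, skeleton by skeleton, a map $\Phi$ on $\mathcal N$ that sends each simplex $\tau$ continuously into the complex of $K_\tau$. We need this construction to be uniform. Order the indices $\beta$, and label the elements of each $K_\tau$ by distinct integers in $\{1,\dots,L\}$. Suppose that, in these coordinates, the maps on simplices of dimension less than $l$ come from a finite list depending only on $D$ and $W$. An extension problem in dimension $l$ is determined by the labeled complex $K_\tau$, the maps on the facets $\sigma$, and the inclusions $K_\sigma\subset K_\tau$. There are finitely many such problems. Fix one solution for each solvable problem, and always use it. The list is then finite in dimension $l$ as well.

Consequently there is $\eta=\eta(D,W)>0$ with the following property. If two points of one simplex are at $\ell^1$ distance at most $\eta$, then each barycentric coordinate of their images differs by less than $1/L$. Choose $\lambda$ so that

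$$\delta_{j+1}\le\rho/3,\qquad6(D+1)\delta_{j+1}/\rho\le\eta.$$

This choice depends only on $D,\kappa,W$.

Let $\gamma_{j+1}(x)$ be a state with the largest coordinate in $\Phi(\varphi(x))$. That coordinate is at least $1/L$. If $\operatorname{dist}(x,y)\le\delta_{j+1}$, then by (6) this state has a positive coordinate in $\Phi(\varphi(y))$. It is therefore comparable with $\gamma_{j+1}(y)$. It also belongs to $K_{\tau(y)}$, so its union contains $y$. This proves (3).

Since $\gamma_{j+1}(x)\in K_{\tau(x)}$, its union lies in some $V_\beta$, which gives (4). Also $\gamma_{j+1}(x)\le p(\tau(x))=\gamma_j(y_\beta)$ for some $\beta\in\tau(x)$, which gives (5).

*The classes.* Put

$$I_j(x)=\{i\mid x\in\gamma_j(y)_i\text{ for some }y\text{ with }\operatorname{dist}(x,y)\le\delta_j/4\}.$$

These finite sets are nonempty by (3), and they decrease with $j$ by (5). Assign $x$ to a class $i\in\bigcap_jI_j(x)$.

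Let $p\ne q$ belong to class $i$, and choose $j$ with $\delta_{j+1}<2\operatorname{dist}(p,q)\le\delta_j$. There are points $x,y$ with $p\in\gamma_j(x)_i$, $q\in\gamma_j(y)_i$ and $\operatorname{dist}(x,y)\le\delta_j$. By (3), one of these two connected sets contains the other. By (4), its diameter is at most $2\lambda^{-2}\operatorname{dist}(p,q)$.

Take a shortest path from $p$ to $q$ within this set. Its alternate vertices are pairwise nonadjacent, so it has at most $2W$ vertices. The lemma follows with $C=2\lambda^{-2}$. Q.E.D.
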